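# ON OBSERVABLE HELLINGER BOUNDS FOR MAXIMUM LIKELIHOOD IN CONVEX MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that i.i.d. observations come from a member of a convex family of densities, such as a mixture model, and that the maximum likelihood estimator exists. With no further condition, we show that its Hellinger error plus its overfit at the data, accumulated over sample sizes, is bounded above and below by a simple statistic, with universal constants and exponential confidence. This gives confidence balls that are valid over the whole family and at all sample sizes. At each true density they shrink as fast as the set of densities with at least the true likelihood, up to an iterated logarithm term and a factor depending only on the diameter of the family. Without convexity no such result holds. We also show that a convex family admits stopping rules of every prescribed accuracy if and only if its setwise and Hellinger topologies agree. Finally, we give a mixture model in which the maximum likelihood estimator is inconsistent but its running average is consistent.

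*AMS 2000 subject classifications.* Primary 62G07; Secondary 62G15, 62L12.

*Keywords.* Adaptive confidence set, Hellinger distance, maximum likelihood estimator, mixture model, reverse martingale, stopping rule.

## 1. INTRODUCTION

Let $\mathcal F$ be a family of finite-valued densities with respect to a $\sigma$-finite measure on a countably generated space, and let $X_1,X_2,\ldots$ be independent with density $f_0\in\mathcal F$. Write $L_k(f)=\prod_{i\le k}f(X_i)$, let $\hat f_k$ maximize $L_k$ over $\mathcal F$, and let $\hat f_0$ be any member of $\mathcal F$. The loss is

$$h(f,g)=\frac12\int(\sqrt f-\sqrt g)^2 .$$

Recall that $\sqrt h$ is a metric, that $h$ is jointly convex, and that $h(f,g)\le\int(f-g)_+\le\sqrt{2h(f,g)}$. We ask whether the data can reveal how far $\hat f_n$ is from $f_0$.

The classical theory (van de Geer, 1993, 2000; Wong and Shen, 1995) uses entropy to control one of two unobservable quantities. The first is the radius of the likelihood set,

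$$r_n=\sup\{h(f,f_0):f\in\mathcal F,\ L_n(f)\ge L_n(f_0)\}.$$

(If $r_n$ is not measurable, replace it by a measurable majorant bounded by 1.) The second, for convex $\mathcal F$, is the right side of van de Geer's basic inequality

$$h(\hat f_n,f_0)\le\int\phi_{\hat f_n}\,d(F_n-F_0),\qquad \phi_f=\frac{f-f_0}{f+f_0}. \tag{1}$$

Here $F_n$ and $F_0$ are the empirical and true distributions. The resulting rates usually depend on $f_0$, so they do not tell the statistician when to stop sampling.

Nicoleris and Walker (2003) proposed an observable alternative. For the running average $f^n=n^{-1}\sum_{k\le n}\hat f_{k-1}$ they proved that

$$h(f^n,f_0)\le\frac1n\sum_{k=1}^n\frac12\log\frac{\hat f_k(X_k)}{\hat f_{k-1}(X_k)}+\varepsilon_n, \tag{2}$$

where $\varepsilon_n$ is centred with variance at most $1/n$, and they suggested stopping when the sum is small. They did not determine when it becomes small. It can be infinite in simple models, such as decreasing densities or unrestricted discrete distributions. They also had no example in which $f^n$ is consistent and $\hat f_n$ is not.

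We replace each summand in (2) by its hyperbolic tangent,

$$d_k=\frac{\hat f_k(X_k)-\hat f_{k-1}(X_k)}{\hat f_k(X_k)+\hat f_{k-1}(X_k)} .$$

In every convex family where the estimators exist, this smaller statistic still bounds the error. It is also sharp: accumulated over $k$, it is equivalent to the accumulated right side of (1) (Theorem 1). Moreover, any bound on the expected values of the $r_k$ at a particular $f_0$ is inherited by a confidence ball that is valid for all $f_0\in\mathcal F$ (Theorem 2). For general adaptive estimators such balls need not exist (Robins and van der Vaart, 2006).

The closest general construction is the universal inference of Wasserman, Ramdas and Balakrishnan (2020). Its sets are always valid, but their size involves the logarithmic loss of a pilot estimator, which can be infinite as in (2). Park, Balakrishnan and Wasserman (2023) use sample splitting with bounded tests, and study size under further conditions on the model. Local Rademacher bounds (Koltchinskii, 2006) are observable but assume bounded losses. Adaptive observable bounds are known for particular models, including unrestricted discrete distributions (Cohen, Kontorovich and Wolfer, 2020) and shape restricted regression (Bellec, 2016). Here both validity and size are established without any entropy, moment or boundedness condition.

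Two ingredients of the proof are borrowed. The identity between expected leave-one-out instability and the expected generalization gap is standard; see Shalev-Shwartz et al. (2010). Combining a forward and a reverse martingale, and averaging over the later part of the sample, follows Aden-Ali et al. (2023), who start from a worst-case leave-one-out bound. Our loss $\phi_f$ involves the unknown $f_0$, and the new step is to eliminate $f_0$ without losing sharpness.

Section 2 proves the two main theorems. Section 3 draws consequences, characterizes the families that admit stopping rules, and gives two counterexamples. Section 4 treats specific models.

## 2. THE RESULT

Throughout this section we assume the following.

**(C)** *The family $\mathcal F$ is convex and, for each $k$, a maximizer $\hat f_k$ exists almost surely and is chosen so that $\hat f_k(x)$ is jointly measurable in the data and $x$.*

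The maximizer need not be unique. By strict concavity, however, the fitted values $\hat f_k(X_i)$, $i\le k$, are positive and unique, so permuting the data permutes them. Differentiating $\log L_k\{(1-t)\hat f_k+tf\}$ at $t=0$ gives

$$\frac1k\sum_{i=1}^k\frac{f(X_i)}{\hat f_k(X_i)}\le1\qquad\text{for all }f\in\mathcal F. \tag{3}$$

Also $L_k(\hat f_{k-1})\le L_k(\hat f_k)\le L_{k-1}(\hat f_{k-1})\hat f_k(X_k)$. Hence $\hat f_{k-1}(X_k)\le\hat f_k(X_k)$, and $0\le d_k\le1$.

Define

$$v(f)=-\int\phi_f\,dF_0=\frac12\int\frac{(f-f_0)^2}{f+f_0}.$$

Since $f+f_0\le(\sqrt f+\sqrt{f_0})^2\le2(f+f_0)$,

$$h(f,f_0)\le v(f)\le2h(f,f_0). \tag{4}$$

The *error* and the *overfit* of $\hat f_k$ are

$$v_k=v(\hat f_k),\qquad w_k=\int\phi_{\hat f_k}\,dF_k .$$

Their sum is the right side of (1). Two lemmas lead to the first theorem.

LEMMA 1. *Let $Y\ge0$ with $EY\le1$. Put $\xi=(1-Y)/(1+Y)$ and $\theta=E\xi$. Then*

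$$E\xi^2\le2\theta,\qquad E\exp(\theta/5-\xi/2)\le1,\qquad E\exp(\xi/2+\xi^2/4-2\theta)\le1 .$$

*The same holds for conditional expectations.*

PROOF. The first claim follows from the identity $2\xi=(1-Y)+(1+Y)\xi^2$.

The function $(e^x-1-x)/x^2$ is increasing. It is less than $3/5$ at $x=1/2$ and less than $2/3$ at $x=3/4$. As $|\xi|\le1$ and $|\xi/2+\xi^2/4|\le3|\xi|/4$,

$$e^{-\xi/2}\le1-\frac\xi2+\frac{3\xi^2}{20},\qquad e^{\xi/2+\xi^2/4}\le1+\frac\xi2+\frac{5\xi^2}8 .$$

The expectations are at most $1-\theta/5$ and $1+2\theta$ respectively, and $1+x\le e^x$ finishes the proof. □

Let $\mathcal A_k=\sigma(X_1,\ldots,X_k)$. Let $\mathcal S_k$ be the $\sigma$-field of events of the whole sequence that are invariant under permutations of $X_1,\ldots,X_k$. Define

$$a_k=\frac{f_0(X_k)}{\hat f_k(X_k)},\quad b_k=\frac{\hat f_{k-1}(X_k)}{f_0(X_k)},\quad \alpha_k=\frac{1-a_k}{1+a_k},\quad\beta_k=\frac{1-b_k}{1+b_k}.$$

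LEMMA 2. *Under (C),*

$$E(b_k\mid\mathcal A_{k-1})\le1,\qquad E(\beta_k\mid\mathcal A_{k-1})=v_{k-1},$$

$$E(a_k\mid\mathcal S_k)\le1,\qquad E(\alpha_k\mid\mathcal S_k)=w_k\ge0,$$

*and*

$$\tfrac12(\alpha_k+\beta_k)\le d_k\le\alpha_k+\beta_k+\tfrac12(\alpha_k^2+\beta_k^2). \tag{5}$$

PROOF. The first line follows by integrating over $X_k$.

Conditioning on $\mathcal S_k$ averages over the permutations of $X_1,\ldots,X_k$, and the fitted values are permuted with the data. Thus $E(a_k\mid\mathcal S_k)$ is the left side of (3) with $f=f_0$, and $E(\alpha_k\mid\mathcal S_k)=w_k$. Lemma 1 gives $w_k\ge0$.

Finally, $f_0$ cancels from $a_kb_k$, and $d_k=(1-a_kb_k)/(1+a_kb_k)$. Direct calculation gives

$$\alpha_k+\beta_k=d_k(1+\alpha_k\beta_k).$$

This implies (5), because $0\le d_k\le1$ and $|\alpha_k\beta_k|\le(\alpha_k^2+\beta_k^2)/2\le1$. □

For $0\le m<n$ put

$$D_{m,n}=\sum_{k=m+1}^nd_k,\qquad T_{m,n}=\sum_{k=m+1}^n(v_{k-1}+w_k).$$

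The first sum is observable and the second is not.

THEOREM 1. *Under (C), for every $f_0\in\mathcal F$ and $k\ge1$,*

$$\tfrac12E(v_{k-1}+w_k)\le Ed_k\le2E(v_{k-1}+w_k). \tag{6}$$

*Moreover, for all $0\le m<n$,*

$$E\exp(T_{m,n}/10-D_{m,n}/2)\le1,\qquad E\exp(D_{m,n}/4-T_{m,n})\le1. \tag{7}$$

*In particular, for $x>0$, each of the inequalities*

$$T_{m,n}\le5D_{m,n}+10x,\qquad D_{m,n}\le4T_{m,n}+4x \tag{8}$$

*holds with probability at least $1-e^{-x}$.*

PROOF. Lemmas 1 and 2 give $E\alpha_k^2\le2Ew_k$ and $E\beta_k^2\le2Ev_{k-1}$. Taking expectations in (5) proves (6).

With sums over $m<k\le n$, let

$$M=\exp\sum(v_{k-1}/5-\beta_k/2),\qquad M'=\exp\sum(w_k/5-\alpha_k/2).$$

Condition successively on $\mathcal A_{n-1},\ldots,\mathcal A_m$ and apply Lemma 1. This gives $EM\le1$.

For $j>k$, both $\alpha_j$ and $w_j$ are $\mathcal S_k$-measurable. We can therefore condition successively on $\mathcal S_{m+1},\ldots,\mathcal S_n$, which gives $EM'\le1$.

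By the left half of (5),

$$\exp(T_{m,n}/10-D_{m,n}/2)\le\sqrt{MM'},$$

and the Cauchy–Schwarz inequality proves the first part of (7).

For the second part, repeat the argument with

$$M=\exp\sum(\beta_k/2+\beta_k^2/4-2v_{k-1}),\qquad M'=\exp\sum(\alpha_k/2+\alpha_k^2/4-2w_k),$$

using the right half of (5). Markov's inequality gives (8). □

To bound the size of the statistic we must control the overfit. In a convex family, any gain in likelihood can be spent on moving away from $f_0$, so a large overfit forces a large likelihood set. Put

$$\varrho=\sup_{g\in\mathcal F}h(g,f_0),$$

and exclude the trivial case $\varrho=0$. For every $f_0$, this number is at least a quarter of $\sup_{f,g\in\mathcal F}h(f,g)$.

LEMMA 3. *Under (C), for $k\ge1$ we have $v_k\le2r_k$ and*

$$Ew_k\le\frac{12}\varrho\Big(36\,Er_k+\frac1k\Big).$$

PROOF. The first claim follows from (4). For the second, consider the concave function $\ell(f)=k^{-1}\log\{L_k(f)/L_k(f_0)\}$. For $a>0$,

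$$\frac{1-a}{1+a}\le-\log a+\frac{a-1}2 .$$

Indeed, the right side minus the left vanishes at $a=1$ and has derivative $(a^3+a-2)/\{2a(1+a)^2\}$. Averaging over $a=f_0(X_i)/\hat f_k(X_i)$ and using (3), we obtain $w_k\le\ell(\hat f_k)$.

Choose $g\in\mathcal F$ with $h(g,f_0)\ge\varrho/2$, and put $g_t=(1-t)f_0+tg$. Since $f_0+g_{t/2}\le\frac32(f_0+g_t)$,

$$v(g_{t/2})\ge v(g_t)/6. \tag{9}$$

In particular $v(g_{1/2})\ge\varrho/12$. Given $0<u\le\varrho/12$, continuity therefore provides $t\le1/2$ with $v(g_t)=u$. For this $t$ we have $f_0+g_t\le3g_t$, so

$$E\frac{f_0(X_1)}{g_t(X_1)}=1+\int\frac{(f_0-g_t)^2}{g_t}\le1+6u .$$

By Markov's inequality, $P\{\ell(g_t)<-7u\}\le e^{-ku}$.

Suppose that $\ell(g_t)\ge-7u$ and $w_k>7u$. Then $f=(\hat f_k+g_t)/2$ has $\ell(f)>0$ by concavity, and so $h(f,f_0)\le r_k$. Since $g_{t/2}=(f_0+g_t)/2$, joint convexity gives $h(f,g_{t/2})\le r_k/2$. By (4), (9) and the triangle inequality,

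$$u/12\le h(g_{t/2},f_0)\le(1+2^{-1/2})^2r_k\le3r_k .$$

We have shown that

$$P(w_k>7u)\le P(36r_k\ge u)+e^{-ku},\qquad 0<u\le\varrho/12 .$$

Integration over $u$ yields $E\min(w_k/7,\varrho/12)\le36Er_k+1/k$. The minimum is at least $\varrho w_k/12$, because $w_k$ and $\varrho$ lie in $[0,1]$. □

We now define the confidence balls. Fix $\delta\in(0,1)$. For $n\ge4$ let $N=2^j$ satisfy $N\le n<2N$, and put

$$\bar f_N=\frac2N\sum_{k=N/2+1}^N\hat f_{k-1},\qquad U_N=\frac{10}N\Big\{D_{N/2,N}+2\log\frac{j^2}\delta\Big\},$$

$$W_n=2h(\hat f_n,\bar f_N)+2U_N .$$

These depend only on $\delta$ and on the successive maximum likelihood fits.

THEOREM 2. *Assume (C). For every $f_0\in\mathcal F$, with probability at least $1-\delta$,*

$$h(\bar f_N,f_0)\le U_N\quad\text{and}\quad h(\hat f_n,f_0)\le W_n\qquad\text{for all }n\ge4 .$$

*If $\varrho>0$, then with a universal constant $C$,*

$$EW_n\le\frac C\varrho\Big\{\max_{n/4\le k\le n}Er_k+\frac{\log(\delta^{-1}\log n)}n\Big\}. \tag{10}$$

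PROOF. Convexity, (4) and $w_k\ge0$ give $h(\bar f_N,f_0)\le2T_{N/2,N}/N$. Apply the first inequality in (8) with $x=\log(j^2/\delta)$, and sum the failure probabilities over $j\ge2$. This proves the statement about $U_N$. The statement about $W_n$ follows from the triangle inequality.

Let $\bar r$ denote the maximum in (10). As $N/2>n/4$,

$$Eh(\hat f_n,\bar f_N)\le2Eh(\hat f_n,f_0)+2Eh(\bar f_N,f_0)\le4\bar r .$$

For $N/2<k\le N$, (6) and Lemma 3 give

$$Ed_k\le4\bar r+\frac{24}{\varrho}\Big(36\bar r+\frac4n\Big).$$

Substituting these bounds in the definition of $W_n$ proves (10). □

Thus the rule that stops at the first $n$ with $W_n\le\varepsilon$ reports an estimator with error above $\varepsilon$ with probability at most $\delta$. It stops almost surely at every $f_0$ for which $r_n\to0$ in probability. We do not claim that $W_n$ is the smallest valid bound. The statistic measures overfit as well as error, and the overfit can be the larger of the two.

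## 3. CONSEQUENCES OF THE MAIN RESULTS

### *3.1. An observable criterion for consistency*

Nicoleris and Walker's necessary and sufficient condition for $n^{-1}\sum_{k\le n}h(\hat f_{k-1},f_0)\to0$ involves $f_0$. If accuracy at the data points is also required, there is a criterion that does not. Let

$$e_k=\frac1k\sum_{i=1}^k\Big\{\frac{\hat f_k(X_i)-f_0(X_i)}{\hat f_k(X_i)+f_0(X_i)}\Big\}^2 .$$

COROLLARY 1. *Under (C), on almost every sample path,*

$$\frac1n\sum_{k=1}^nd_k\to0\iff\frac1n\sum_{k=1}^n\{h(\hat f_{k-1},f_0)+e_k\}\to0 .$$

*On the paths where these limits hold, $h(f^n,f_0)\to0$.*

PROOF. By the Borel–Cantelli lemma, both inequalities (8) eventually hold with $m=0$ and $x=2\log n$. Hence $D_{0,n}/n\to0$ if and only if $T_{0,n}/n\to0$. Lemma 1 and the Cauchy–Schwarz inequality give $e_k/2\le w_k\le\sqrt{e_k}$. Together with (4) and Jensen's inequality, this proves the equivalence. The last claim follows from the convexity of $h$. □

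### *3.2. Robustness and symmetry*

Suppose that the data have an arbitrary law $P$ and that (C) holds. Suppose also that some $f^*\in\mathcal F$ is positive $P$-almost surely and satisfies $\int(f/f^*)\,dP\le1$ for all $f\in\mathcal F$. This is the first-order condition for a Kullback–Leibler projection.

Replace $f_0$ by $f^*$ in $\phi_f$, and define $v(f)=-\int\phi_f\,dP$. The proofs of Lemma 2 and Theorem 1 are unchanged. The identity in the proof of Lemma 1 gives

$$v(f)\ge\frac12\int\big(\sqrt{f/f^*}-1\big)^2\,dP,$$

and the right side is convex in $f$. So the same statistic $U_N$ bounds this divergence of $\bar f_N$ from $f^*$, with the same confidence, however wrong the model is.

Dependence on the order of the data can also be removed. By Jensen's inequality, (7) remains true when $D_{m,n}$ and $T_{m,n}$ are averaged over all orderings of $X_1,\ldots,X_n$. The averaged $U_N$ therefore bounds the error of the correspondingly averaged $\bar f_N$.

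### *3.3. Which families admit a stopping rule?*

Call $\mathcal F$ *certifiable* if, for all $\varepsilon,\delta>0$, there are a stopping time $\tau$ and an estimator $\tilde f$ based on $X_1,\ldots,X_\tau$ such that

$$P_f(\tau<\infty)=1,\qquad P_f\{h(\tilde f,f)>\varepsilon\}\le\delta\qquad\text{for all }f\in\mathcal F .$$

Condition (C) is not assumed here. Part (a) below adapts Freedman's (1967) argument for countable families; see also Le Cam and Schwartz (1960). Its role is to lead to parts (b) and (c).

THEOREM 3. (a) *A family is certifiable if and only if, for every $f\in\mathcal F$ and $\varepsilon>0$, there is an event $A$, depending on finitely many observations, with*

$$P_f(A)>\sup\{P_g(A):g\in\mathcal F,\ h(g,f)>\varepsilon\}, \tag{11}$$

*where $\sup\emptyset=0$.*

(b) *Any family for which $r_n\to0$ in probability under every $f_0\in\mathcal F$ is certifiable.*

(c) *A convex family is certifiable if and only if the Hellinger topology on it agrees with the setwise topology, generated by the maps $f\mapsto\int_Bf$ for measurable sets $B$.*

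PROOF. (a) Suppose that $\mathcal F$ is certifiable, and take a rule with accuracy $\varepsilon/4$ and $\delta=1/4$. Let $A=\{\tau\le m,\ h(\tilde f,f)\le\varepsilon/4\}$. For large $m$ we have $P_f(A)>1/2$. By the triangle inequality, the supremum in (11) is at most $1/4$.

Conversely, fix $\varepsilon$ and $\delta$. For each $f$ choose $A_f$ as in (11), and a number $c_f$ strictly between the two sides. The sets $\{g\in\mathcal F:P_g(A_f)>c_f\}$ are Hellinger open and cover the separable space $\mathcal F$. Take a countable subcover, indexed by $f_1,f_2,\ldots$. Suppose that $A_{f_i}$ uses $m_i$ observations, and let $\eta_i>0$ be the amount by which $c_{f_i}$ exceeds the supremum in (11). Choose $l_i\ge i$ with

$$\sum_{l\ge l_i}\exp(-2l\eta_i^2)\le\delta2^{-i}.$$

Stop as soon as, for some $i$ and some $l\ge l_i$, the event $A_{f_i}$ has occurred in more than $c_{f_i}l$ of the first $l$ disjoint blocks of length $m_i$. Report $f_i$ for the least such $i$. By Hoeffding's inequality, the probability of an error above $\varepsilon$ is at most $\delta$. The rule stops almost surely by the covering property and the strong law.

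(b) Take $f_0=f$ and $A=\{r_n\le\varepsilon\}$, so that $P_f(A)\to1$. If $h(g,f)>\varepsilon$, then $L_n(g)<L_n(f)$ on $A$. Hence

$$P_g(A)\le\int\sqrt{L_n(g)L_n(f)}\le e^{-n\varepsilon},$$

and (11) holds for large $n$.

(c) Suppose that the topologies agree. Given $f$ and $\varepsilon$, there are sets $B_1,\ldots,B_l$ and $\eta>0$ such that $h(g,f)>\varepsilon$ implies $\max_i|\int_{B_i}(g-f)|\ge\eta$ for $g\in\mathcal F$. By Chebyshev's inequality, the event $\{\max_i|F_n(B_i)-\int_{B_i}f|<\eta/2\}$ satisfies (11) for large $n$.

Suppose that the topologies differ. Then there are $f\in\mathcal F$, $\varepsilon>0$ and a net $g_\iota$ in $\mathcal F$ such that $h(g_\iota,f)>\varepsilon$ and $g_\iota\to f$ setwise. It follows that $\int\psi g_\iota\to\int\psi f$ for all bounded measurable $\psi$. Pass to a universal subnet, so that we may define

$$\kappa=\inf_{K\ge1}\lim_\iota\int(g_\iota-Kf)_+ .$$

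Let $A$ be any event depending on $m$ observations.

First let $\kappa=0$. If $A'$ is a finite union of measurable rectangles, then $P_{g_\iota}(A')\to P_f(A')$. Comparing $g_\iota$ with $\min(g_\iota,Kf)$ gives

$$P_{g_\iota}(A\triangle A')\le K^mP_f(A\triangle A')+m\int(g_\iota-Kf)_+ .$$

Choose $K$ large, and then choose $A'$ with $K^mP_f(A\triangle A')$ small. This shows that $P_{g_\iota}(A)\to P_f(A)$, so (11) fails.

Now let $\kappa>0$. Consider $\bar g=J^{-1}\sum_{s=1}^Jg_{\iota_s}\in\mathcal F$, and take limits in $\iota_J,\ldots,\iota_1$ in turn. The probability $P_{\bar g}(A)$ is the average of the $J^m$ terms

$$\int_Ag_{\iota_{s_1}}\otimes\cdots\otimes g_{\iota_{s_m}} .$$

Each term with distinct $s_1,\ldots,s_m$ has iterated limit $P_f(A)$. The other terms make up a fraction at most $m^2/J$. Moreover,

$$\int(\bar g-f)_+\ge\frac1J\sum_{s=1}^J\int(g_{\iota_s}-Jf)_+ ,$$

and the right side has iterated limit at least $\kappa$. The indices can therefore be chosen so that $h(\bar g,f)>\kappa^2/8$ and $P_{\bar g}(A)\ge P_f(A)-2m^2/J$. As $J$ and $A$ are arbitrary, (11) fails at accuracy $\kappa^2/8$. □

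### *3.4. Averaging can restore consistency*

The next example is of the kind that Nicoleris and Walker asked for. It also shows that the term $h(\hat f_n,\bar f_N)$ cannot be omitted from $W_n$.

PROPOSITION 1. *There are a family of step densities on $[0,2)$ satisfying (C) and a member $f_0$ such that, almost surely, $\hat f_n$ is eventually unique, $D_{0,n}/n\to0$ and $h(f^n,f_0)\to0$, but*

$$\limsup_nh(\hat f_n,f_0)=1-2^{-1/2}.$$

PROOF. Let $f_0$ be uniform on $[0,1)$. For $l\ge2$, divide $[0,1)$ into $M_l=(4l)^{2l+2}$ equal cells, called the cells of level $l$. Put $c_l=1/2$ if $l$ is a perfect square, and $c_l=1-1/l$ otherwise. For each union $A$ of $l$ cells of level $l$, let $f_{l,A}$ equal $1+1/l$ on $A$ and $c_l$ on $[0,1)\setminus A$, with its remaining mass spread uniformly over $[1,2)$. Let $\mathcal F$ be the convex hull of $f_0$ and all the $f_{l,A}$.

At $X_1,\ldots,X_k$, every component of level above $k+1$ is dominated by a component of level $k+1$ whose set contains these points. The maximization thus reduces to finitely many components, and (C) holds.

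Almost surely, for all large $k$:

(i) the points $X_1,\ldots,X_k$ occupy distinct cells of level $k$, whose union we call $A_k$;

(ii) for $2\le l<k$, every union of $l$ cells of level $l$ contains fewer than $(k+l)/2$ of these points.

Indeed, (i) fails with probability at most $k^2/M_k$. For a given $l$, (ii) fails with probability at most

$$M_l^l\,2^k\,(l/M_l)^{(k+l)/2}\le(2l)^k(4l)^{-(l+1)(k-l)}\le2^{-k},$$

since $(l+1)(k-l)\ge k$. The Borel–Cantelli lemma applies.

If $A$ contains $\nu$ of the first $k$ points, then

$$\sum_{i\le k}f_{l,A}(X_i)\le k+\frac{2\nu-k}l .$$

Under (i) and (ii), this sum is less than $k+1$ for every component except $f_{k,A_k}$. For $f_0$ the sum is $k$. The component $f_{k,A_k}$ equals $1+1/k$ at each of the points, so the inequality of arithmetic and geometric means shows that it is the unique maximizer.

It follows that $h(\hat f_k,f_0)=1-\sqrt{c_k}+o(1)$, and that eventually $\hat f_k(X_k)/\hat f_{k-1}(X_k)\le(1+1/k)/c_{k-1}$. All the claims follow, since there are infinitely many squares and they have density zero. □

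This gap disappears if the exact maximizer is replaced by the whole likelihood set. The proof uses cyclic shifts, as in Spitzer (1956).

PROPOSITION 2. *For any family in which the suprema defining the $r_k$ are measurable, $r_n\to0$ almost surely if and only if $n^{-1}\sum_{k\le n}r_k\to0$ almost surely.*

PROOF. Only the converse needs proof. Fix $\varepsilon>0$ and $m\le m'$. Let $G_n$ be the event that $n$ is the last index in $[m,m']$ with $r_n>\varepsilon$. This event is invariant under permutations of $X_1,\ldots,X_n$.

On $G_n$ there is an $f$ with $h(f,f_0)>\varepsilon$ for which the numbers $y_i=\log\{f(X_i)/f_0(X_i)\}$ have mean $\bar y\ge0$. Put $s_i=\sum_{l\le i}(y_l-\bar y)$ for $1\le i\le n$. The cyclic shift of $(y_1,\ldots,y_n)$ that starts after position $i$ has at least $\#\{l:s_l\ge s_i\}$ nonnegative partial sums. For at least half of the shifts this count is at least $n/2$, and the shifted sample then has $n^{-1}\sum_{k\le n}r_k\ge\varepsilon/2$.

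By exchangeability, $P(G_n)\le2P(G_n,\ n^{-1}\sum_{k\le n}r_k\ge\varepsilon/2)$. Summing over $n$ and letting $m'\to\infty$ gives

$$P\Big(\sup_{n\ge m}r_n>\varepsilon\Big)\le2P\Big(\sup_{n\ge m}\frac1n\sum_{k\le n}r_k\ge\frac\varepsilon2\Big).$$

Now let $m\to\infty$. □

### *3.5. Convexity is needed*

By Theorem 3(b), likelihood sets that shrink at every $f_0$ always lead to some stopping rule. Without convexity, however, no procedure can match their size as in (10).

PROPOSITION 3. *For every $n\ge100$ there is a finite family with the following property. If statistics $\tilde f$ and $W$, based on $n$ observations, satisfy $P_f\{h(\tilde f,f)\le W\}\ge1-\delta$ for all its members $f$, then at some member $f_0$,*

$$\varrho>\frac1{10},\qquad\max_{n/4\le k\le n}Er_k\le n^{-1/2}+e^{-\sqrt n/4},\qquad P\Big(W\le\frac1{40}\Big)\le2\delta+\frac1n .$$

PROOF. Let $\eta=n^{-1/2}$, and take an even integer $M$ with $(1-\eta)^n\eta M/n^3>2^n$. On $\{1,\ldots,M\}$ let $u$ be the uniform density, and let $u_A$ be uniform on $A$. The family consists of all $f_A=(1-\eta)u+\eta u_A$ with $|A|=n^3$, and all $u_B$ with $|B|=M/2$.

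We have $h(f_A,f_{A'})\le\eta$. Also $h(f_A,u_B)>1/10$, because $f_A$ puts mass at least $0.45$ outside $B$. If $k\le n$ and one of the first $k$ observations lies in $A$, the choice of $M$ gives $L_k(f_A)>L_k(u_B)$ for every $B$. Hence $Er_k\le\eta+(1-\eta)^k$ under each $f_A$, which proves the first two claims for every $f_0=f_A$.

Now draw $A$, or $B$, uniformly at random, and then draw the sample. In either case ties have probability at most $1/(2n)$, and a sample without ties is uniform over the distinct $n$-tuples. The two marginal laws therefore differ by at most $1/n$ on any event.

Consider the event $\{W\le1/40,\ \min_Ah(\tilde f,f_A)\le1/40\}$. Under any $u_B$ it implies failure of coverage, so it has probability at most $\delta$. Under the random $f_A$ its probability is then at most $\delta+1/n$. Adding the probability that $f_A$ is not covered proves the third claim on average over $A$, and hence for some $A$. □

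## 4. ILLUSTRATION

The statistic can sometimes be bounded directly. Assume (C), and let $q_k$ be the dimension of the linear span of the vectors $(f(X_1),\ldots,f(X_k))$, $f\in\mathcal F$. We claim that

$$Ed_k\le4\,Eq_k/k. \tag{12}$$

This is trivial for $k=1$. For $k\ge2$, put $y_i=\hat f_{k-1}(X_i)/\hat f_k(X_i)$ and $z=1-y_k\in[0,1]$. Applying (3) at sample sizes $k$ and $k-1$ gives $\sum_{i\le k}y_i\le k$ and $\sum_{i<k}1/y_i\le k-1$. Adding these,

$$\sum_{i<k}\frac{(y_i-1)^2}{y_i}\le z .$$

Hence every $y_i\le3$, and $\sum_{i\le k}(y_i-1)^2\le3z+z^2\le4z$.

The vector $(y_i-1)_{i\le k}$ lies in the $q_k$-dimensional span of the vectors $(f(X_i)/\hat f_k(X_i))_{i\le k}$. Let $\pi_k$ be the last diagonal entry of the orthogonal projection onto this span. The Cauchy–Schwarz inequality gives $z^2\le4z\pi_k$, so $d_k\le z\le4\pi_k$. The projection has trace $q_k$, and exchangeability now gives (12).

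For mixtures of $q$ known densities, (6) and (12) give a risk of order $q/n$, the order obtained by covering arguments in Compton et al. (2026). Inequality (12) also applies to infinite dimensional families. On a countable sample space $q_k$ is at most the number of distinct observations, and so

$$EU_N\le20\sum_x\min\{f_0(x),2/N\}+\frac{20}N\log\frac{j^2}\delta\longrightarrow0 .$$

The rule based on $U_N$ therefore stops almost surely in every discrete family satisfying (C), even when $f_0$ has infinite entropy. By contrast, for the family of all discrete distributions, the sum in (2) is infinite as soon as two different values have been seen.

Finally, let $\mathcal F$ consist of all location mixtures of the standard normal density on $\mathbb R^p$, for which $\varrho=1$. Suppose that the mixing distribution of $f_0$ has compact support. Saha and Guntuboyina (2020, Section 2) prove a risk bound of order $(\log n)^{p+1}/n$ that holds uniformly over estimators in $\mathcal F$ whose likelihood is at least that of $f_0$, with a constant depending on $p$ and the support. This is a bound on $Er_n$. Theorem 2 then gives, for fixed $\delta$,

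$$EW_n=O\{(\log n)^{p+1}/n\}$$

at every such $f_0$. The statistic $W_n$ uses no information about the support, and its coverage holds for every mixing distribution.
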